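# The best fixed first layer: when orthogonal random features are optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerace, Loureiro, Krzakala, Mézard and Zdeborová observed that orthogonal random features generalise better than Gaussian ones. We ask whether any fixed first layer generalises better than an orthogonal one. We consider Gaussian inputs, an odd activation, and an odd single-index teacher with uniformly random direction, in the limit where the sample size $n$, the width $p$ and the dimension $d$ are proportional.

For the square loss the answer is no, provided that $p\le d$, or $p\ge 2d$, or the activation is sufficiently non-linear, as the sign function is. The competitors are all matrices with unit columns and bounded operator norm, however coherent, and each neuron may have its own ridge penalty, bounded away from zero. Some such proviso is necessary. For general convex losses, we prove that in the replica equations the orthogonal spectrum improves on every other one, after an explicit change of loss. Finally, for the square loss with arbitrary quadratic penalties, we find an optimal first layer at every aspect ratio. If the activation is strongly non-linear, it ignores part of the input below an explicit sample size.

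## 1 Introduction

In learning with random features [1], the first layer of a two-layer network is chosen before the data are seen, and only the second layer is trained. The usual choice is an i.i.d. Gaussian matrix. Orthogonal matrices are known to approximate the limiting kernel more accurately [2, 3], but kernel approximation is only a proxy for the quality of learning.

The authors of [4] computed the generalisation error itself, by the replica method, for a generic feature matrix obeying certain balance conditions. In all the curves they plotted, orthogonal projections did better than Gaussian ones. Since their formula has the feature matrix as a free argument, it suggests a design problem: *which first layer is the best one?*

There are two reasons to doubt that it is the orthogonal one. First, a flat spectrum spreads the samples over as many directions as possible, which is costly when samples are scarce. Second, the balance conditions are an assumption of the analysis, and a designer need not respect them. Under these conditions, the non-linear part of the activation acts as independent noise on each neuron. If some neurons have overlaps of order one, this noise becomes correlated. One could then hope to cancel it, or to confine it to a few directions where it does little harm. In this paper we determine, outside a range of parameters specified below, when these strategies can succeed.

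### 1.1 The model

We observe $n$ independent copies of
$$
\mathbf x=\sigma(F^\top \mathbf c)\in\mathbb R^p,\qquad y=f^0\big(\mathbf c\cdot\boldsymbol\theta/\sqrt d\big)+\text{noise},\qquad \mathbf c\sim\mathcal N(0,I_d).
$$
The teacher $\boldsymbol\theta$ is uniform on the sphere of radius $\sqrt d$ and is common to all samples. The noise is independent, centred and Gaussian, and may vanish. The matrix $F\in\mathbb R^{d\times p}$ has **unit columns**, so it corresponds to $F/\sqrt d$ in [4].

The functions $\sigma$ and $f^0$ are **odd** and square integrable for the Gaussian measure. Their first Hermite coefficients are non-zero, and we rescale both to be $1$. Writing $a_j$ for the orthonormal Hermite coefficients of $\sigma$, we set
$$
\chi=\sum_{j\ge3}a_j^2>0,\qquad 1+\Delta=\mathbb E y^2,\qquad \psi=\frac nd,\qquad r=\min(d,p),\qquad s=\frac pr .
$$
The non-linearity $\chi$ is the ratio $\kappa_\star^2/\kappa_1^2$ of [4]. Given a penalty matrix $L\succ0$, the second layer is
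$$
\hat{\mathbf w}=\operatorname*{argmin}_{\mathbf w}\ \sum_{i=1}^n\ell\big(y^i,\mathbf w\cdot\mathbf x^i/\sqrt p\big)+\tfrac12\mathbf w^\top L\mathbf w .
$$
Ordinary ridge regularisation is $L=\lambda I$. Except in Section 2.3 and Appendix D, the loss is $\ell(y,u)=\frac12(y-u)^2$, and $\epsilon_g$ is the mean squared error on a new sample.

We let $n,p,d\to\infty$ with fixed ratios. A sequence $(F,L)$ is **admissible** if it is independent of the teacher and of the data, and $\|F\|_{\rm op}$ and $\|L^{-1}\|_{\rm op}$ stay bounded. No balance condition is imposed.

### 1.2 Contributions and related work

Our results are as follows.

- If $p\le d$, $p\ge2d$ or $\chi\ge\frac12$, no admissible first layer with a diagonal penalty beats orthogonal features with one tuned $\lambda$ (Theorem 1). This can fail when $\chi$ is small and $p$ is slightly larger than $d$ (Proposition 2).
- In the saddle-point equations of [4], a non-degenerate solution for any other spectrum and any convex loss is improved by the orthogonal spectrum with another convex loss (Theorem 2).
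- We minimise the square-loss error jointly over admissible first layers and all quadratic penalties, and find a transition in the optimal rank (Theorem 3).

The closest work is that of Shevchenko, Kögler, Hassani and Mondelli [5] on two-layer autoencoders. They proved that, for odd activations, orthogonal encoders asymptotically minimise the population reconstruction error. In our setting this is the case $n=\infty$, where estimation and regularisation play no role. Our Lemma 1 is a form of their argument. The new steps are to place the penalty inside that inequality, which makes it control the degrees of freedom, and to solve the resulting non-convex problem.

At finite sample ratio, [4, 6] compare the Gaussian and orthogonal ensembles numerically. For linear activations, [7] studies the effect of correlations in Gaussian weights. The work [8] shows that a flat spectrum of the data matrix minimises a risk lower bound in linear regression. Optimal quadratic penalties for a given covariance are studied in [9].

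The formula of [4] has been proved under various hypotheses [6, 10, 11]. For general $F$ we rely on the ridge asymptotics of [12]. The idea of designing a loss through its proximal map or Moreau envelope goes back to [13, 14].

## 2 Main analytical results

### 2.1 Generalisation error of an arbitrary first layer

Let $G=F^\top F$, and let $\circ$ denote the entrywise product. The covariance of the features is
$$
K=G+N,\qquad N=\sum_{j\ge3,\ j\text{ odd}}a_j^2\,G^{\circ j}.
$$
The Gaussian equivalent model of [4] replaces $N$ by $\chi I$. For $T\succ0$, put $W=(K+T)^{-1}$ and
$$
m=\frac{\operatorname{tr}GW}{d},\quad q=\frac{\operatorname{tr}GWKW}{d},\quad D_1=\frac{\operatorname{tr}KW}{d},\quad D_2=\frac{\operatorname{tr}KWKW}{d}.
\tag{2.1}
$$
Note that $D_2<D_1$. When $D_1<\psi$, define
$$
\mathcal E(F,T)=\frac{1+\Delta-2m+q}{1-D_2/\psi}.
\tag{2.2}
$$

**Proposition 1.** *Given $(F,L)$, let $T=\tau L$, where $\tau>0$ is the unique solution of $n=p/\tau+\operatorname{tr}K(K+\tau L)^{-1}$. Along any admissible sequence, $\epsilon_g-\mathcal E(F,T)\to0$ in probability.*

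We deduce this from [12] in Appendix A. The resulting $T$ satisfies $D_1<\psi$. Conversely, every $T$ with $D_1<\psi$ arises in this way, from $L=T(n-dD_1)/p$.

We call a sequence $F$ **orthogonal** if $\|G-s\Pi\|_{\rm op}\to0$ for projections $\Pi$ of rank $r$, and $\max_{i\ne k}|G_{ik}|=o(p^{-1/3})$. Haar projections with normalised columns have these properties almost surely. The second property gives $\|N-\chi I\|_{\rm op}\to0$. For $T=\tau I$, the quantities (2.1) therefore converge to
$$
m^\circ=\frac rd z,\qquad q^\circ=\frac rd zh,\qquad D_j^\circ=\frac{rh^j+(p-r)\beta^j}{d},
\tag{2.3}
$$
where
$$
z=\frac{s}{s+\chi+\tau},\qquad \beta=\frac{\chi}{\chi+\tau},\qquad h=z+(1-z)\beta .
\tag{2.4}
$$
Let $\mathcal E_\circ(\tau)$ be (2.2) evaluated at (2.3). The error of optimally regularised orthogonal features is
$$
\mathcal E_\circ=\inf\{\mathcal E_\circ(\tau):\ \tau>0,\ D_1^\circ<\psi\}.
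$$

### 2.2 Optimality of orthogonal features

**Theorem 1.** *Suppose that $p\le d$, or $p\ge2d$, or $\chi\ge\frac12$. For every $F$ with unit columns and every diagonal $T\succ0$ with $D_1<\psi$,*
$$
\mathcal E(F,T)\ge\mathcal E_\circ .
$$
*Consequently, every admissible sequence with diagonal $L$ has $\epsilon_g\ge\mathcal E_\circ-o_{\mathbb P}(1)$. Orthogonal features with $L=\lambda I$ come arbitrarily close to this bound for suitable $\lambda$.*

The displayed inequality holds in every finite dimension and needs no bound on $\|F\|_{\rm op}$.

**Sketch of derivation.** A trace inequality for odd Hadamard powers shows that a first layer cannot fit signal without also fitting a definite amount of its own non-linear noise. This reduces the design problem to one about $p$ pairs of scalars, coupled by a family of constraints (Appendix B). The reduced problem is not convex. We choose one constraint and one Lagrange multiplier so that the tuned orthogonal design is stationary, and then prove that this stationary point is a global minimum (Appendix C).

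### 2.3 General convex losses

We now turn to the equations of [4], for $L=\lambda I$ and any label rule. Let $\mu\neq\delta_0$ be the limiting spectral law of $FF^\top$. Its mean is at most $p/d$, and it gives mass at most $r/d$ to $(0,\infty)$. The orthogonal law is $\mu_\circ=(1-\frac rd)\delta_0+\frac rd\delta_s$.

Let $(\nu,\omega)$ be centred Gaussian with $\mathbb E\nu^2=1$, $\mathbb E\nu\omega=M$ and $\mathbb E\omega^2=Q$, and let $y$ be the label generated from $\nu$. Define
$$
\eta(y,\omega)=\operatorname*{argmin}_u\Big[\frac{(u-\omega)^2}{2V}+\ell(y,u)\Big],\qquad \zeta=\frac{\eta-\omega}{V},
$$
$$
\hat V=-\mathbb E\,\partial_\omega\zeta,\qquad \hat q=\mathbb E\zeta^2,\qquad \hat m=\mathbb E[\nu\zeta]+M\hat V .
$$
The saddle-point equations of [4] can be written as
$$
\lambda=\frac np\hat V\tau,\qquad V=\frac{D_1}{\psi\hat V},\qquad M=\frac{\hat m}{\hat V}\,m,\qquad Q=\frac{\hat m^2q+\hat qD_2/\psi}{\hat V^2},
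\tag{2.5}
$$
with (2.1) evaluated at $N=\chi I$ and $T=\tau I$. The conjugate variables of [4] are $(\hat V_s,\hat q_s,\hat m_s)=\psi(\hat V,\hat q,\hat m)$ and $(\hat V_w,\hat q_w)=\frac np\chi(\hat V,\hat q)$. Our expression for $\hat m$ follows from theirs by Gaussian integration by parts.

**Theorem 2.** *Let $\mu\ne\mu_\circ$, let $\ell$ be convex in its second argument, and let $\lambda>0$. Consider a solution of (2.5) with $\hat V>0$, $\hat q<\infty$ and $M\ne0$. Then there are a convex loss $\ell'$ and a penalty $\lambda'>\lambda$ for which the equations with spectrum $\mu_\circ$ have a solution with*
$$
M'=M,\qquad Q'<Q .
$$
*If $\ell$ is the square loss, then $\ell'$ is a positive multiple of it.*

The orthogonal predictor thus has the same signal and strictly less noise. Its mean squared error $\mathbb Ey^2-2M\,\mathbb E[\nu y]+Q$ is smaller. So is its classification error $\frac1\pi\arccos(M/\sqrt Q)$, for sign labels and $M>0$.

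There is no restriction on $p/d$ or $\chi$ here. Theorem 2 concerns the equations, and it describes the trained model whenever they do.

### 2.4 General quadratic penalties

A non-diagonal penalty can suppress the noise directions of a low-rank first layer, and this changes the answer. For $t>0$, let
$$
\varphi_t(a)=\frac{a^2}{(a+\chi)\big((1+t)a+t\chi\big)},\qquad s_t=\max\Big(s,\ \chi\sqrt{\tfrac{t}{1+t}}\Big).
$$

**Theorem 3.** *For all $p/d$, $\psi$ and $\chi$, the equation*
$$
\psi t=1+\Delta-\frac pd\,\frac{\varphi_t(s_t)}{s_t}
\tag{2.6}
$$
*has a unique solution $t>0$. Every admissible sequence has $\epsilon_g\ge\psi t-o_{\mathbb P}(1)$. With a suitable penalty, this bound is attained by orthogonal features that act on a subspace of dimension $\lfloor p/s_t\rfloor$.*

*Orthogonal features of full rank $r$ fail to attain it, whatever the penalty, exactly when*
$$
\chi>s\qquad\text{and}\qquad \psi<\psi_c:=\frac{\chi^2-s^2}{s^2}\Big[1+\Delta-\frac pd\,\frac{\chi-s}{\chi(\chi+s)}\Big].
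\tag{2.7}
$$

## 3 Applications of the optimality theorems

### 3.1 Gaussian, orthogonal and structured projections

The comparison in [4] uses $\sigma=\operatorname{sign}$, for which $\chi=\frac\pi2-1>\frac12$. Theorem 1 then holds at every aspect ratio. The optimally regularised orthogonal regression curve of [4] is therefore a lower bound for all admissible first layers with diagonal penalties, including sparse, block-structured and convolutional ones.

For $\sigma=\operatorname{erf}$ we have $\chi\approx0.095$. Theorem 1 covers the hidden manifold model whenever the latent dimension is at most half the ambient one.

The incoherence in our definition of an orthogonal sequence matters. If $d<p$ are powers of two, the first $d$ rows of a Sylvester–Hadamard matrix have a flat spectrum. Their columns, however, are $p/d$ copies of one basis, so they provide only $d$ features.

### 3.2 When to ignore part of the input

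Take $\sigma(u)\propto\sin 2u$, so that $\chi=\frac14\sinh4-1\approx5.8$. For $p=d$ and a noiseless linear teacher, (2.7) gives $\psi_c\approx29$.

With fewer samples per dimension, the design of Theorem 3 confines all neurons to a proper subspace, although the teacher has no preferred direction. The redundancy averages out the non-linear noise on the directions that are kept. By Theorem 1, this strategy cannot beat orthogonal features if the penalty must be diagonal.

### 3.3 The role of the hypotheses

Oddness cannot be dropped. Take $\sigma(u)=u+|u|-\sqrt{2/\pi}$ and the $p=2d$ columns $\pm\mathbf e_i$. These features span all linear functions, so for a linear teacher the error tends to $\Delta$ as $\psi\to\infty$. In contrast, $\mathcal E_\circ\ge\Delta+\chi/(2+\chi)$ for all $\psi$.

Some restriction on $(p/d,\chi)$ is also necessary.

**Proposition 2.** *Let $\chi=k^{-3}$, with $k$ a large integer, and let $p/d=1+\chi$. There are $\psi$, $\Delta$ and an admissible sequence, with diagonal $L$ taking two values, whose limiting error is strictly below $\mathcal E_\circ$.*

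Two questions remain open. We do not know whether a coherent first layer with a *single* $\lambda$ can win when $d<p<2d$ and $\chi<\frac12$. We also do not know whether the change of loss in Theorem 2 can be avoided for the logistic loss.

# Appendix

## A The error formula

We use the following case of [12, Theorem 3.1]. Suppose that $\mathbf x$ and $y$ are centred, uniformly Lipschitz functions of a standard Gaussian vector, that $n\asymp p$, and that $L=I$. Let $K=\mathbb E\mathbf x\mathbf x^\top$, $\mathbf b=\mathbb E[y\mathbf x]$ and $W=(K+\tau I)^{-1}$, where $n=p/\tau+\operatorname{tr}KW$. Then, in probability,
$$
\epsilon_g-\frac{\mathbb Ey^2-\mathbf b^\top(2W-WKW)\mathbf b}{1-\operatorname{tr}(KWKW)/n}\to0 .
\tag{A.1}
$$
Applying this to $L^{-1/2}\mathbf x$ gives (A.1) for admissible $L$, with $W=(K+\tau L)^{-1}$.

**Proof of Proposition 1.** The right side of the equation for $\tau$ decreases strictly from $\infty$ to $0$, so the solution is unique. It satisfies $p\le n\tau\le p+\operatorname{tr}KL^{-1}=O(p)$. Hence $\|W\|_{\rm op}$ is bounded, and the denominator in (A.1) is at least $p/(n\tau)$, which is bounded below. The same bounds show that $\tau$ and $\mathcal E$ are uniformly continuous functions of $K$ in operator norm.

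Suppose first that $\sigma$ and $f^0$ are Lipschitz, and condition on $\boldsymbol\theta$. If $a_j^0$ are the Hermite coefficients of $f^0$, then
$$
\mathbf b=\sum_ja_ja_j^0\,(F^\top\boldsymbol\theta/\sqrt d)^{\circ j}.
$$
With high probability all entries of $F^\top\boldsymbol\theta/\sqrt d$ are $O(\sqrt{\log d/d})$, so the terms with $j\ge3$ have total norm $o(1)$. What remains in (A.1) is a quadratic form in $\boldsymbol\theta/\sqrt d$ with bounded matrix. It concentrates on its mean $2m-q$.

Next let $\sigma$ be arbitrary, and take an odd Lipschitz $\sigma_\delta$ within $\delta$ of it in $L^2$, with the same first coefficient. Since $\|G^{\circ j}\|_{\rm op}\le\|G\|_{\rm op}$, the covariance of $\mathbf x-\mathbf x_\delta$ has norm $O(\delta^2)$, and $\|K-K_\delta\|_{\rm op}=O(\delta)$.

Let $X$ have rows $\mathbf x^i/\sqrt p$. Then $\hat{\mathbf w}=H\mathbf y$, where $H=(X^\top X+L)^{-1}X^\top$ has bounded operator norm and is Lipschitz in $X$ for the Frobenius norm. Thus $\mathbb E\|H-H_\delta\|_F^2=O(n\delta^2)$.

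Conditionally on the inputs, $\mathbf y$ is centred because $f^0$ is odd. By the Poincaré inequality on the sphere, its conditional covariance has bounded norm with high probability. Since $H$ depends only on the inputs,
$$
\|\hat{\mathbf w}-\hat{\mathbf w}_\delta\|^2/p=O_{\mathbb P}(\delta^2).
$$
So $\sqrt{\epsilon_g}$ changes by $O_{\mathbb P}(\delta)$, and we may let $\delta\to0$.

Finally, a change of $f^0$ by $\delta$ in $L^2$ changes $\mathbf y/\sqrt n$, and hence $\sqrt{\epsilon_g}$, by $O_{\mathbb P}(\delta)$. It changes $\Delta$ by $O(\delta)$. This removes the Lipschitz assumption on $f^0$. ∎

## B A trace inequality and the scalar reduction

**Lemma 1** (compare [5]). *Let $S\succ0$ and $C\succeq0$ be $p\times p$ matrices, with $C$ of unit diagonal. Then $\operatorname{tr}S(S\circ C\circ C)^{-1}\le p$.*

*Proof.* The matrix $S'=S\circ C\circ C$ is positive definite. Write $S=U^\top U$, where $U$ has columns $\mathbf u_i$, and write $C$ as the Gram matrix of unit vectors $\mathbf e_i$. Let $\mathbf b_i$ be the columns of $B=US'^{-1}$, and set
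$$
Y=\sum_{i=1}^p(\mathbf b_i\otimes\mathbf e_i)(\mathbf u_i\otimes\mathbf e_i)^\top .
$$
Then $\operatorname{tr}Y=\operatorname{tr}B^\top U$ and $\|Y\|_F^2=\operatorname{tr}BS'B^\top$. Both equal $\operatorname{tr}SS'^{-1}$. Since $Y$ has rank at most $p$, we have $(\operatorname{tr}Y)^2\le p\|Y\|_F^2$. ∎

**Lemma 2.** *For every diagonal $T'\succ0$,*
$$
\operatorname{tr}(\chi G+T')(N+T')^{-1}\le p,\qquad \operatorname{tr}\big((1+\chi)G+T'\big)(K+T')^{-1}\le p .
\tag{B.1}
$$

*Proof.* For odd $j$, take $S=\chi G+T'$ and $C=G^{\circ(j-1)/2}$. Because $T'$ is diagonal, $S\circ C\circ C=\chi G^{\circ j}+T'$. Apply Lemma 1, average with weights $a_j^2/\chi$, and use the convexity of $S'\mapsto\operatorname{tr}SS'^{-1}$. The second inequality follows in the same way, with $1+\chi$ in place of $\chi$ and with $j=1$ included. ∎

Now fix $F$ and $T\succ0$. Put $\mathsf Z=W^{1/2}GW^{1/2}$ and $\mathsf V=W^{1/2}NW^{1/2}$, so that $I-\mathsf Z-\mathsf V=W^{1/2}TW^{1/2}\succ0$.

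In an orthonormal eigenbasis of $\mathsf Z$, let $z_k,v_k\ge0$ be the diagonal entries of $\mathsf Z$ and $\mathsf V$, and let $h_k=z_k+v_k<1$. At most $r$ of the $z_k$ are non-zero, and
$$
dm=\sum_k z_k,\quad dq=\sum_k z_kh_k,\quad dD_1=\sum_k h_k,\quad dD_2\ge\sum_k h_k^2 .
\tag{B.2}
$$

Conjugate the matrices in (B.1) by $W^{1/2}$, and recall that $(R^{-1})_{kk}\ge1/R_{kk}$ for $R\succ0$. Dropping $T'$ from the first factors and letting $T'\to0$ gives, for every $T$,
$$
\sum_{z_k>0}\frac{\chi z_k}{v_k}\le p,\qquad \sum_{z_k>0}\frac{(1+\chi)z_k}{h_k}\le p .
\tag{B.3}
$$

If $T$ is diagonal, we may instead take $T'=\frac{\vartheta}{1+\vartheta}T$ with $\vartheta>0$. Then
$$
(1+\vartheta)W^{1/2}(N+T')W^{1/2}=\mathsf V+\vartheta(I-\mathsf Z)=:R,
$$
and the first inequality in (B.1) says that $\operatorname{tr}(\chi\mathsf Z-\mathsf V)R^{-1}\le0$. Equivalently, $\operatorname{tr}(\chi\mathsf Z+\vartheta(I-\mathsf Z))R^{-1}\le p$. The first factor is diagonal and positive, so
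$$
\sum_{k=1}^p\frac{\chi z_k+\vartheta(1-z_k)}{v_k+\vartheta(1-z_k)}\le p\qquad\text{for all }\vartheta>0 .
\tag{B.4}
$$

## C Proof of Theorem 1

By Section 2.1, it suffices to prove $\mathcal E(F,T)\ge\mathcal E_\circ$.

### C.1 The case $p\le d$

The second inequality in (B.1), with $T'=T$, gives $(1+\chi)m\le D_1<p/d$. Hence there is $\tau>0$ with $m^\circ=m$, and for this $\tau$ we have $D_1^\circ=(1+\chi)m\le D_1<\psi$. By (B.2), (B.3) and the Cauchy–Schwarz inequality,
$$
q\ge(1+\chi)\frac dp m^2=q^\circ,\qquad D_2\ge\frac dpD_1^2\ge D_2^\circ .
$$
Therefore $\mathcal E(F,T)\ge\mathcal E_\circ(\tau)\ge\mathcal E_\circ$.

### C.2 The tuned orthogonal design for $p>d$

From now on $r=d$ and $s>1$. We first check that the infimum $\mathcal E_\circ$ is attained on $\{\tau>0:D_1^\circ\le\psi\}$. As $\tau\to\infty$, $\mathcal E_\circ(\tau)$ tends to $1+\Delta$ from below. At the other end there are three cases.

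- If $\psi<s$, the constraint keeps $\tau$ away from $0$.
- If $\psi=s$, then $\mathcal E_\circ(\tau)$ diverges at $0$.
- If $\psi>s$, then $\mathcal E_\circ(\tau)$ is decreasing near $0$. Indeed its numerator $1+\Delta-\frac{s}{s+\chi}(2h-h^2)$ has zero derivative at $0$, while $D_2^\circ$ has a negative one.

Let $z,\beta,h$ be the values (2.4) at a minimiser, and put $\bar z=1-z$ and $t=\mathcal E_\circ/\psi>0$. We have
$$
1-h=\bar z(1-\beta),\qquad h-\beta=z(1-\beta),\qquad \chi z=s\beta\bar z .
$$

The same $\tau$ minimises $J=1+\Delta-2m^\circ+q^\circ+tD_2^\circ$ under the constraint, with value $\mathcal E_\circ$. Thus $J+2\kappa D_1^\circ$ is stationary in $\tau$ for some $\kappa\ge0$ with $\kappa(D_1^\circ-\psi)=0$. Stationarity reads
$$
z(1-h)^2=(th+\kappa)h(1-h)+(s-1)(t\beta+\kappa)\beta(1-\beta).
$$
Introduce
$$
g=\frac{t\beta+\kappa}{\bar z}>0,\qquad u=\frac{(s-1)g\beta}{z\bar z}>0,\qquad \Lambda=1+2t(1-\beta)-2g .
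$$
Dividing the stationarity equation by $z\bar z(1-h)$ gives
$$
u+\frac{gh}{z}+\frac{(1-\beta)th}{\bar z}=1-\beta .
\tag{C.1}
$$

**Lemma 3.** *We have $g\le\frac14$, $u\le1-2g$, and $\Lambda\ge1-\frac z2=\frac{1+\bar z}2$.*

*Proof.* Suppose that $\kappa=0$, so that $t=g\bar z/\beta$. Since $h\ge\max(z,\beta)$, (C.1) gives $u\le(1-\beta)(1-g)-g\le1-2g$. It can also be written as $u+gh^2/(z\beta)=1-\beta$, so
$$
g\le\frac{z\beta(1-\beta)}{h^2}=\frac{\beta(h-\beta)}{h^2}\le\frac14 .
$$
Finally, $1-\Lambda=2g(\beta+h-1)/\beta$. If this is positive, it is at most $2z(1-\beta)(\beta+h-1)/h^2\le z/2$, because the two brackets sum to $h$.

Suppose that $\kappa>0$. Then $D_1^\circ=\psi$, and the definition of $t$ gives
$$
t(1-\beta)\big(h\bar z+(s-1)\beta\big)=t(D_1^\circ-D_2^\circ)=1+\Delta-2z+zh\ge\bar z^2 .
$$
Let $P=u+gh/z$ and $P'=(1-\beta)th/\bar z$, so that $P+P'\le1$ by (C.1). The last display says that $t(1-\beta)P\ge g\bar z/z$. Hence $PP'\ge g$, which gives $g\le\frac14$. It also gives $P'\ge g$, and so $u\le1-2g$. Moreover $t(1-\beta)\ge g\bar z$, so $1-\Lambda\le2gz\le z/2$. ∎

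Define
$$
\vartheta=\frac{2g\chi}{\Lambda\bar z}=\frac{2gs\beta}{\Lambda z},\qquad R_0=\bar z(\beta+\vartheta),\qquad \Gamma=\frac{1-\Lambda}{2}+\frac g{\bar z},\qquad b=\frac{\Gamma R_0}{1+\vartheta},
$$
$$
C_0=\Lambda z+2g=z+2th+2\kappa .
$$
The next lemma is the only place where the restriction on $(s,\chi)$ enters.

**Lemma 4.** *Suppose that $s\ge2$ or $\chi\ge\frac12$, and that $\Gamma>0$. Then $2b\le C_0$ and $\Gamma b\le\min(C_0,\Lambda)$.*

*Proof.* By Lemma 3,
$$
2b\le2\Gamma\bar z=(1-\Lambda)\bar z+2g\le z/2+2g\le C_0 .
$$
Since $1-\Lambda\le2g$, we also have $\Gamma\bar z\le g(1+\bar z)$.

If $s\le2$ and $\chi\ge\frac12$, then $\bar z\ge\chi/(s+\chi)\ge\frac15$. Hence
$$
\Gamma b\le\frac{g^2(1+\bar z)^2}{\bar z}\le8g^2\le\min(2g,\tfrac12)\le\min(C_0,\Lambda).
$$

If $s\ge2$, then
$$
\frac{g(\beta+\vartheta)}{\bar z}=\frac{u}{s-1}\Big(z+\frac{2gs}{\Lambda}\Big)\le u\Big(z+\frac{8g}{1+\bar z}\Big).
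$$
Using $gu\le g(1-2g)\le\frac18$, we obtain
$$
\Gamma b\le(1+\bar z)^2\,\frac{g^2(\beta+\vartheta)}{\bar z}\le\frac{1+\bar z}{8}\big[(1+\bar z)z+8g\big].
$$
The right side is at most $z/2+2g\le C_0$. Since $(1+\bar z)z\le1$ and $8g\le2$, it is also at most $\frac38(1+\bar z)\le\Lambda$. ∎

### C.3 The certificate

Let $A=\Lambda R_0^2/\chi=2g\bar z(\beta+\vartheta)^2/\vartheta$. For $z',v'\ge0$ with $h'=z'+v'<1$, set
$$
\Phi(z',v')=-2z'+z'h'+th'^2+2\kappa h'+A\,\frac{\chi z'+\vartheta(1-z')}{v'+\vartheta(1-z')} .
$$

**Lemma 5.** *If $s\ge2$ or $\chi\ge\frac12$, then $\Phi(0,v')\ge\Phi(0,\beta)$ and $\Phi(z',v')\ge\Phi(z,\bar z\beta)$.*

*Proof.* The function $\Phi(0,\cdot)$ is convex, and its derivative at $\beta$ is $2g\bar z-A\vartheta/(\beta+\vartheta)^2=0$. This proves the first claim.

At $(z,\bar z\beta)$ we have $\partial_{v'}\Phi=z+2th+2\kappa-C_0=0$. Now let $\tau$ vary in (2.4), keeping $t,\kappa,A,\vartheta$ fixed. The identity $\chi z=s\beta\bar z$ gives, for every $\tau$,
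$$
\Phi(z,\bar z\beta)+(s-1)\Phi(0,\beta)=J-1-\Delta+2\kappa D_1^\circ+As .
\tag{C.2}
$$
The right side is stationary at the minimiser. There $\partial_{v'}\Phi$ vanishes at both points on the left, and $dz/d\tau\ne0$. Hence $\partial_{z'}\Phi(z,\bar z\beta)=0$ as well.

Put
$$
x=z'-z,\qquad X=(1+\vartheta)x,\qquad R=v'+\vartheta(1-z'),\qquad w=R-R_0,
$$
so that $h'-h=X+w$. Because the gradient vanishes, expanding $\Phi$ gives the exact identity
$$
\Phi(z',v')-\Phi(z,\bar z\beta)=xX+t(X+w)^2+2\Gamma xw+C(z')\frac{w^2}{R},
\tag{C.3}
$$
where
$$
C(z')=\Lambda z'+\frac{2g(1-z')}{\bar z}=C_0+(1-2\Gamma)x>0 .
$$

If $xw\ge0$, then (C.3) is non-negative, since $(X+w)^2\ge4xw$ and $\Gamma\ge-t$. If $xw<0$ and $\Gamma\le0$, all its terms are non-negative. It remains to treat $xw<0$ with $\Gamma>0$.

*Case $x>0>w$.* Here $R<R_0$. Since $C$ is affine with $C(z)=C_0$ and $C(1)=\Lambda$, Lemma 4 gives $C(z')\ge\Gamma b$. So (C.3) is at least
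$$
(1+\vartheta)x^2+2\Gamma xw+\frac{\Gamma^2w^2}{1+\vartheta}\ge0 .
$$

*Case $x<0<w$.* Drop the term in $t$ and multiply by $R=R_0+w$. This leaves
$$
\big[(1+\vartheta)R_0x^2+2\Gamma R_0xw+C_0w^2\big]+xw(X+w).
$$
The bracket is non-negative because $\Gamma b\le C_0$. This settles the case $w\le|X|$. If $w>|X|$, drop the first term and use $C_0\ge z\ge|x|$. The expression is then at least
$$
w\big[\,|x||X|-2b|X|+(C_0-|x|)w\,\big]\ge w|X|(C_0-2b)\ge0 .\qquad∎
$$

**Conclusion.** At least $p-d$ of the $z_k$ vanish. Apply the first bound of Lemma 5 to $p-d$ such indices, and the second bound to the remaining $d$. By (B.2), (B.4) and (C.2),
$$
-2m+q+tD_2+2\kappa D_1+As\ \ge\ \frac1d\sum_k\Phi(z_k,v_k)\ \ge\ \mathcal E_\circ-1-\Delta+2\kappa\psi+As .
$$
Since $D_1<\psi$ and $t=\mathcal E_\circ/\psi$, this gives $1+\Delta-2m+q\ge\mathcal E_\circ(1-D_2/\psi)$, as required. ∎

## D Proof of Theorem 2

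**Comparing the spectra.** Let $m$ and $m_2$ be the first two moments of $a/(a+\chi+\tau)$ under $a\sim\mu$, and let $\beta=\chi/(\chi+\tau)$. With $N=\chi I$, the quantities (2.1) are $m$ and
$$
q=m_2+\beta(m-m_2),\qquad D_1=m+\beta\Big(\frac pd-m\Big),
$$
$$
D_2=m_2+2\beta(m-m_2)+\beta^2\Big(\frac pd-2m+m_2\Big).
$$

Write $\mu=(1-\frac rd)\delta_0+\frac rd\tilde\mu$, where $\tilde\mu\ne\delta_s$ has mean at most $s$. Jensen's inequality gives $0<m<m^\circ(\tau)$ and $m_2\ge m^2d/r$. So there is $\tau'>\tau$ with $m^\circ(\tau')=m$. We mark the orthogonal quantities at $\tau'$ with primes.

They are obtained from the formulas above by first lowering $m_2$ to $m^2d/r$, and then lowering $\beta$ to $\beta'$. The first step increases none of them, since $m_2$ has coefficient $1-\beta$ in $q$ and $(1-\beta)^2$ in $D_2$. After that step, the coefficients of $\beta$ and $\beta^2$ are positive. Therefore
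$$
m'=m,\qquad m^2<q'<q,\qquad D_1'<D_1,\qquad D_2'<D_2 .
\tag{D.1}
$$

**Smoothing.** By (2.5) and (D.1), $Q>M^2$. Put $S=\sqrt{Q-M^2}$, and let $\xi,\xi'$ be standard Gaussians, independent of each other and of $(\nu,y)$. For $0\le\varsigma\le S$, define
$$
\omega_\varsigma=M\nu+\varsigma\xi,\qquad \zeta_\varsigma(y,\omega)=\mathbb E_{\xi'}\,\zeta\big(y,\omega+\sqrt{S^2-\varsigma^2}\,\xi'\big).
$$
By convexity of $\ell$, the function $\zeta(y,\cdot)$ is non-increasing and $1/V$-Lipschitz. The same is then true of $\zeta_\varsigma(y,\cdot)$.

Replacing $(\zeta,\omega)$ by $(\zeta_\varsigma,\omega_\varsigma)$ leaves $\hat V$ and $\hat m$ unchanged, by the tower property. It replaces $\hat q$ by $\hat q(\varsigma)\le\hat q$, by Jensen's inequality, and $\hat q(\varsigma)$ is continuous in $\varsigma$. By (D.1) and $\hat m\neq0$, the function
$$
\varsigma\mapsto\frac{\hat m^2q'+\hat q(\varsigma)D_2'/\psi}{\hat V^2}-M^2-\varsigma^2
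$$
is positive at $0$ and negative at $S$. Fix a zero $\varsigma\in(0,S)$, and set
$$
Q'=M^2+\varsigma^2<Q,\qquad V'=\frac{D_1'}{\psi\hat V}<V,\qquad \lambda'=\frac np\hat V\tau'>\lambda .
$$

**Recovering the loss.** The map $\eta'(y,\omega)=\omega+V'\zeta_\varsigma(y,\omega)$ has slope in $[1-V'/V,1]$, so it is an increasing bijection in $\omega$. Define $\ell'$, up to a function of $y$, by
$$
\partial_u\ell'\big(y,\eta'(y,\omega)\big)=-\zeta_\varsigma(y,\omega).
$$
This derivative is continuous and non-decreasing, so $\ell'$ is convex. The first-order condition shows that $\eta'$ is its proximal map with parameter $V'$. All four equations (2.5) now hold for $\mu_\circ$.

For the square loss, $\zeta_\varsigma=\zeta=(y-\omega)/(1+V)$, and $\ell'=\ell/(1+V-V')$. ∎

## E Proofs of Theorem 3 and Proposition 2

Write $b_a=a/(a+\chi)$, so that $\varphi_t(a)=b_a^2/(b_a+t)$. Whenever $z=b_ah$, we have
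$$
-2z+zh+th^2=-\varphi_t(a)+(b_a+t)\Big(h-\frac{b_a}{b_a+t}\Big)^2 .
\tag{E.1}
$$

### E.1 General penalties

**The equation for $t$.** We have $a/\varphi_t(a)=(1+t)a+(1+2t)\chi+t\chi^2/a$. So $s_t$ is the unique maximiser of $\varphi_t(a)/a$ on $a\ge s$. Put $e_a=p/(d(a+\chi))$, which satisfies $e_a\le e_s<1$ on that range. Equation (2.6) becomes
$$
\psi=\min_{a\ge s}\Big[\frac{1+\Delta-e_a}{t}+\frac{e_a}{b_a+t}\Big].
\tag{E.2}
$$
The right side is continuous in $t$ and decreases strictly from $\infty$ to $0$. Hence the solution $t$ is unique, and it decreases strictly with $\psi$.

**Lower bound.** Let $l$ be the tangent line to $\varphi_t$ at $s_t$. Its slope is positive. Since $\varphi_t(a)/a$ has non-positive derivative at $s_t$, we have $l(0)\ge0$, with equality if $s_t>s$. The cubic
$$
l(a)(a+\chi)\big((1+t)a+t\chi\big)-a^2
$$
has a positive leading coefficient, a double root at $s_t$, and a non-negative value at $0$. Its third root is therefore non-positive, so $\varphi_t\le l$ on $[0,\infty)$.

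Take any $F$ and $T\succ0$ with $D_1<\psi$. For the at most $r$ indices with $z_k>0$, put $\alpha_k=\chi z_k/v_k$. Then $z_k=b_{\alpha_k}h_k$, and $\sum\alpha_k\le p$ by (B.3). Thus
$$
\sum_k\varphi_t(\alpha_k)\le r\,l(0)+p\,\varphi_t'(s_t)=p\,\frac{\varphi_t(s_t)}{s_t}.
$$
By (B.2), (E.1) and (2.6), we get $1+\Delta-2m+q+tD_2\ge\psi t$. This is the inequality $\mathcal E(F,T)\ge\psi t$, and Proposition 1 transfers it to $\epsilon_g$.

**Attainment.** Take an orthogonal sequence on a subspace of dimension $\lfloor p/s_t\rfloor\le r$, so that $K=s_t\Pi+\chi I+o(1)$ in operator norm. Let $T=\tau\Pi+d(I-\Pi)$, with $\tau>0$ chosen so that
$$
\frac{s_t+\chi}{s_t+\chi+\tau}=\frac{b_{s_t}}{b_{s_t}+t}.
$$
In the limit, the complement of $\Pi$ contributes nothing and the square in (E.1) vanishes. Moreover $D_1\to e_{s_t}/(b_{s_t}+t)$, which is less than $\psi$ by (E.2). So $T$ comes from an admissible penalty, and $\mathcal E(F,T)\to\psi t$.

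**The transition.** If $s_t=s$, this construction has full rank. Suppose that $s_t>s$. An orthogonal sequence of rank $r$ satisfies $\chi G\preceq(s+o(1))N$, so $\alpha_k\le s+o(1)$ for every penalty. Then $\sum\varphi_t(\alpha_k)\le p\,\varphi_t(s)/s+o(d)$, and the error exceeds $\psi t$ by a positive constant.

Finally, $s_t>s$ holds exactly when $\chi>s$ and $t>s^2/(\chi^2-s^2)$. Substituting this threshold into (2.6) gives (2.7). ∎

### E.2 The exceptional range

Put $t=\chi$. For $1\le a\le2$, use (2.4) with $a$ in place of $s$, and define
$$
j(a)=\inf_{\tau>0}\big[-2z+zh+t\big(h^2+(a-1)\beta^2\big)\big]=:-\varphi_t(a)+\delta(a).
$$
By (E.1), $\delta(a)$ is the infimum over $\tau$ of
$$
(b_a+t)\Big(\frac{\tau}{a+\chi+\tau}-\frac{t}{b_a+t}\Big)^2+t(a-1)\beta^2 .
$$
For small $\chi$ we have the following estimates.

- $\delta(1)=0$.
- $\delta(1+\chi)\ge\chi^2/16$. If $\tau\le3\chi$, then $\beta\ge\frac14$. If $\tau>3\chi$, the first term is at least $(4-o(1))\chi^2$.
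- $\delta(1+\chi^{1/3})=O(\chi^{5/3})$, by taking $\tau=\chi^{5/6}$.
- $\varphi_t''=O(\chi)$ on $[1,2]$, since the first two derivatives of $a\mapsto b_a$ are $O(\chi)$.

The mixture of the ratios $1$ and $1+\chi^{1/3}$, with weights $1-\chi^{2/3}$ and $\chi^{2/3}$, has mean $1+\chi$ and variance at most $\chi^{4/3}$. Consequently,
$$
(1-\chi^{2/3})\,j(1)+\chi^{2/3}j(1+\chi^{1/3})\le-\varphi_t(1+\chi)+O(\chi^{7/3})<j(1+\chi).
\tag{E.3}
$$

Take $\psi=2/\chi$, and a linear teacher with noise variance $\Delta=1-j(1+\chi)>0$. Since $n>p$, every $T$ satisfies $D_1<\psi$. Since $\psi t=2$, a design has $\mathcal E<2$ exactly when $-2m+q+tD_2<j(1+\chi)$. In particular $\mathcal E_\circ\ge2$.

Now split $\mathbb R^d$ into two orthogonal subspaces, of relative dimensions $1-\chi^{2/3}$ and $\chi^{2/3}$. Use an orthonormal basis on the first, and an orthogonal sequence with ratio $1+\chi^{1/3}$ on the second. Give each block its own $\tau$, chosen as above. Then $K$ is block diagonal, so the quantities (2.1) add over the blocks. By (E.3), the limiting error is less than $2$. ∎

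## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[2] F. X. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. arXiv:1610.09072.

[3] K. Choromanski, M. Rowland and A. Weller. The unreasonable effectiveness of structured random orthogonal embeddings. NIPS, 2017.

[4] F. Gerace, B. Loureiro, F. Krzakala, M. Mézard and L. Zdeborová. Generalisation error in learning with random features and the hidden manifold model. arXiv:2002.09339.

[5] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. ICML, 2023. arXiv:2212.13468.

[6] O. Dhifallah and Y. M. Lu. A precise performance analysis of learning with random features. arXiv:2008.11904.

[7] J. A. Zavatone-Veth and C. Pehlevan. Learning curves for deep structured Gaussian feature models. arXiv:2303.00564.

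[8] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[9] D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS, 2020.

[10] H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. IEEE Transactions on Information Theory, 2023.

[11] B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard and L. Zdeborová. Learning curves of generic features maps for realistic datasets with a teacher-student model. arXiv:2102.08127.

[12] D. Schröder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. ICML, 2024. arXiv:2402.13999.

[13] D. Bean, P. J. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. PNAS, 2013.

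[14] M. Advani and S. Ganguli. Statistical mechanics of optimal convex inference in high dimensions. Physical Review X, 2016.
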